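# How far can gradient averaging speed up $p$ passes of stochastic gradients? Exact rates for smooth convex finite sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest error that a first-order method can guarantee on a smooth convex sum of $n$ functions after any fixed number $p$ of passes over the data. The bounds for stochastic gradient methods are of order $n^{-1/2}$. We show that if the data are shuffled once, a gradient averaging strategy that stores $\mathcal O(\log n)$ vectors attains the error $n^{-1+1/(2^{p+1}-1)}$. No method with $pn$ data accesses does better, even with unlimited storage and adaptive sampling. If the data are reshuffled before every pass, the optimal error is $n^{-1+1/(3\cdot2^{p-1})}$. The upper and lower bounds match up to constants depending only on $p$. Thus, from the second pass on, reshuffling loses a polynomial factor in $n$, whatever method is used.

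## 1 Introduction

Xu and Luo (2020) asked whether averaging past gradients can raise the order of convergence of stochastic gradient (SG) methods at no cost in storage. They studied strongly convex objectives under a condition on the iterates. With independent samples from an unrestricted distribution, such a gain cannot hold over a whole problem class, because the SG rates are minimax optimal (Nemirovski and Yudin, 1983). This obstruction does not apply to the training problem

$$x_*\in\arg\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\frac1n\sum_{i=1}^nf_i(x),$$

where every component is seen once per pass. Here the SG iteration is

$$x_{k+1}=x_k-\alpha_k\nabla f_{i_k}(x_k),$$

and the indices follow a random permutation, which is either kept or redrawn after each pass. We ask how much can be gained over this iteration in a given number of passes, and how the sampling should be controlled to obtain that gain. We assume only smoothness and convexity, so no condition number enters.

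Our main result (Theorem 12) answers both questions for every fixed $p$. The error after $p$ passes is of order $n^{-\gamma}$, with the following exponents $\gamma$.

| | $p=1$ | $p=2$ | $p=3$ | general $p$ |
|---|---|---|---|---|
| SG, known upper bound | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| best method with reshuffling | $2/3$ | $5/6$ | $11/12$ | $1-1/(3\cdot2^{p-1})$ |
| best method with one shuffle | $2/3$ | $6/7$ | $14/15$ | $1-1/(2^{p+1}-1)$ |
| best method with any $pn$ accesses | $2/3$ | $6/7$ | $14/15$ | $1-1/(2^{p+1}-1)$ |

The advantage of a single shuffle has a simple cause. Near the end of a pass, the error comes from the components not yet read, and their gradients must be predicted from the previous pass. If the order is kept, these components also came last in the previous pass, so they were evaluated at its most accurate points. Reshuffling breaks this alignment.

The difficulty is that a reused permutation supplies no fresh randomness. We overcome it by arranging that the iterate at position $j$, in every pass, depends only on the first $j$ entries of the permutation.

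### 1.1 Related Work

The closest results, and the sources of our tools, fall into five groups.

**Shuffled SG.** For smooth convex sums, Liu (2026), improving on Mishchenko et al. (2020), bounds the error of reshuffled SG by $\mathcal O(\min\{(np)^{-1/2},(np^2)^{-1/3}\})$. For fixed $p$ this is $n^{-1/2}$. Lower bounds for shuffling, such as those of Safran and Shamir (2020), concern particular algorithms; see the survey by Emmanouilidis (2026). Yun et al. (2021) asked whether a single shuffle can be better for SG, and De Sa et al. (2026) found a constant-factor advantage in a Gaussian model. Our separation is polynomial and compares the best methods under the two rules.

**Gradient Averaging.** A running average of gradients can be moved to a new point by adding sampled gradient differences. We take this device from SARAH (Nguyen et al., 2017) and ROOT-SGD (Li et al., 2020). Geometrically growing stages appear in Frostig et al. (2015). Our stages also shrink toward the end of each pass.

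**SVRG and SAGA.** Our control vectors follow SVRG (Johnson and Zhang, 2013) and SAGA (Defazio et al., 2014). Raj and Stich (2018) keep several reference points, and Shamir (2016) analyzes SVRG with one shuffle for least squares. With random access, Song et al. (2020) reach the error $\mathcal O(1/n)$ in $\mathcal O(n\log\log n)$ evaluations. The repeated square root behind their bound also appears in our rates. On its own it suggests the exponent $1-2^{-p}$, because the last pass cannot be spent on a full gradient.

**Stability.** We pass from the error on unread components to the training error by a stability argument, in the manner of Hardt et al. (2016) and Lei and Ying (2020). Sherman et al. (2021) used stability to study sampling without replacement.

**Lower Bounds.** For $\mathcal O(n)$ queries, Woodworth and Srebro (2016) give the lower bound $\Omega(1/n)$. We use their technique of hiding a chain by a random rotation. The new feature is that crossing a link of our chain takes almost a whole pass. The last link is visible only in rare components, an idea also used by Arjevani et al. (2023).

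### 1.2 Paper Organization

Section 2 fixes the problem class and the access model. Section 3 describes the methods, and Section 4 proves their rates. Section 5 proves the matching lower bounds, and Section 6 concludes.

## 2 Assumptions

### 2.1 Assumption on the objective

**Assumption 1 (Smooth convex components).** Each $f_i:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and $F$ has a minimizer $x_*$ with $\|x_*\|\le D$.

Norms are Euclidean, and $F_*=F(x_*)$.

### 2.2 Assumption on the variance

**Assumption 2 (Variance at the minimizer).** $\frac1n\sum_i\|\nabla f_i(x_*)\|^2\le L^2D^2$.

A larger variance $\sigma^2$ is covered by replacing $L$ with $\sigma/D$. We rescale so that $L=D=1$; in general all errors are multiplied by $LD^2$. Co-coercivity (Nesterov, 2004, Theorem 2.1.5) then reads

$$\|\nabla f_i(x)-\nabla f_i(x')\|^2\le(\nabla f_i(x)-\nabla f_i(x'))^{\mathrm T}(x-x').\tag{1}$$

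### 2.3 Assumption on the iteration

**Assumption 3 (Access by visits).** A method accesses the objective only through *visits*. In a visit it learns an index $i$ and may evaluate $f_i$ and $\nabla f_i$ at finitely many adaptively chosen points. The indices follow one of three rules.

- *Single shuffle:* one uniformly random permutation is repeated in every pass.
- *Reshuffling:* every pass uses an independent uniformly random permutation.
- *Free sampling:* the method chooses each index, using all it has seen and its own randomness.

The cost is the number of visits, and a pass consists of $n$ visits. Free sampling can imitate the other two rules.

Throughout, $p$ is fixed and $n$ is sufficiently large in terms of $p$. The letter $C$ denotes absolute constants. The constants in $C_p$, $c_p$, $\mathcal O_p$ and $\asymp$ depend only on $p$.

## 3 Algorithms

### 3.1 Methods

Let $\pi$ be the order of the current pass, and write $g_t(x)=\nabla f_{\pi(t)}(x)$. For vectors $W_t$ and a set $I$ of positions, put $[W]_I=|I|^{-1}\sum_{t\in I}W_t$. All intervals are intervals of integers.

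A pass is divided at positions $j_0<j_1<\dots<j_{\bar s}$, with $j_{s+1}=j_s+2T_s$. We write

$$m_s=n-j_s,\qquad I_s=(j_s,\,j_s+T_s],\qquad J_s=(j_s+T_s,\,j_{s+1}].$$

Stage $s$ begins with a point $y_s$ and an estimate $G_s$ of $\sum_{t\le j_s}g_t(y_s)$. It is also given *control vectors* $z_{s,t}$, $t>j_s$, which predict the unread gradients, and their exact sum $H_s=\sum_{t>j_s}z_{s,t}$.

> **Algorithm 1: One Pass of Gradient Averaging**
>
> Set $y_0=0$ and $G_0=\sum_{t\le j_0}g_t(0)$. For $s=0,\dots,\bar s-1$:
>
> 1. Set $x_{j_s}=0$ and draw $t_s$ uniformly from $I_s$.
> 2. For $t\in I_s$, put $w_t=\frac{j_s}{n}g_t(y_s)+\frac{m_s}{n}z_{s,t}$ and
> $$x_t=x_{t-1}-\alpha_s\Big(g_t(x_{t-1})-w_t+\frac{G_s+H_s}{n}\Big).$$
> 3. Set $y_{s+1}=x_{t_s-1}$.
> 4. Set $G_{s+1}=G_s+\sum_{t\in I_s\cup J_s}g_t(y_s)+j_{s+1}\,[g(y_{s+1})-g(y_s)]_{J_s}$.
>
> When stopped at position $j$, return the last $y_s$ with $j_s\le j$.

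All sums are accumulated as the components arrive.

**The single-shuffle method** runs Algorithm 1 in every pass. In the first pass $z_{s,t}=0$. In pass $r\ge2$,

$$z_{s,t}=g_t\big(y_s^{(r-1)}\big),\tag{2}$$

where $y_s^{(r-1)}$ is the point of the *same stage* in the previous pass. That point was available at position $j_s$, so $H_s$ can be accumulated during the rest of pass $r-1$. The vectors (2) are recomputed when needed. There will be $\mathcal O(\log n)$ stages, so the method stores $\mathcal O(\log n)$ vectors and evaluates $\mathcal O(\log n)$ gradients per visit.

**The reshuffling method** keeps a table $z(1),\dots,z(n)$, initially zero, with mean $\bar z$. In pass $r<p$ it starts from $x_0=0$ and runs

$$x_t=x_{t-1}-\alpha\big(g_t(x_{t-1})-z(\pi(t))+\bar z\big),\qquad \alpha=\tfrac12n^{-2^{-r}},\quad t=1,\dots,n.\tag{3}$$

After the pass, each $z(\pi(t))$ is replaced by $g_t(x_{t-1})$. Pass $p$ runs Algorithm 1 with $z_{s,t}=z(\pi(t))$.

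### 3.2 Stepsize Policy

Let $P=2^{p+1}-1$ for a single shuffle and $P=3\cdot2^{p-1}$ for reshuffling. Let $K\ge16$ be an integer, to be chosen in terms of $P$. Put

$$j_0=K,\qquad T_s=\lfloor\min(j_s,m_s)/4\rfloor .$$

Let $\bar s$ be the first index with $m_{\bar s}<Kn^{1-1/P}$, and put $m_*=m_{\bar s}$. Since $m_{s+1}\ge m_s/2$, we have $m_*\ge Kn^{1-1/P}/2$. The stepsizes are

$$V_s=\frac1{j_s}-\frac1n,\qquad\lambda_s=V_s^{1-\varepsilon},\qquad\alpha_s=\frac1{\lambda_sT_s}.$$

We take $\varepsilon=2^{-r}$ in pass $r$ of the single-shuffle method, and $\varepsilon=2/(P+1)$ in the last pass of the reshuffling method. In all cases $2/(P+1)\le\varepsilon\le1/2$.

**Lemma 1.** *For $s<\bar s$,*

$$\tfrac18j_s^2V_s\le T_s\le\tfrac12j_s^2V_s,\qquad\tfrac13\le\frac{V_{s+1}}{V_s}\le\tfrac45,\qquad\lambda_sT_s\ge\frac{K^\varepsilon}{32},\tag{4}$$

$$\sum_{s'\le s}j_{s'}\sqrt{\lambda_{s'}/T_{s'}}\le C\varepsilon^{-1}n\sqrt{\lambda_s/T_s}.\tag{5}$$

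*In particular, $\bar s=\mathcal O(\log n)$.*

*Proof.* Drop the index $s$. We have $\min(j,m)/8\le T\le\min(j,m)/4$, and $j^2V=jm/n$ lies between $\min(j,m)/2$ and $\min(j,m)$. This gives the first claim.

In one stage, $j$ is multiplied by at most $3/2$ and $m$ by at least $1/2$. Moreover, either $j$ is multiplied by at least $5/4$ or $m$ by at most $3/4$. Since $V=m/(nj)$, the second claim follows.

Next, $\lambda T\ge\frac18j^\varepsilon(m/n)^{2-\varepsilon}$. If $j\le n/2$, this is at least $K^\varepsilon/32$. Otherwise it is at least $\frac K{16}n^{\varepsilon-(2-\varepsilon)/P}\ge K/16$.

Finally, $j\sqrt{\lambda/T}$ is within absolute constant factors of $V^{-\varepsilon/2}$, which grows by a factor of at least $(5/4)^{\varepsilon/2}$ per stage. Summing the geometric series gives (5). ∎

We take $K$ large enough that every $\alpha_s\le1/2$.

## 4 Convergence Results

### 4.1 Mean-Variance Framework

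We first center the problem. Replace $f_i(x)$ by $f_i(x)-f_i(x_*)-\nabla f_i(x_*)^{\mathrm T}(x-x_*)$, and subtract $\nabla f_i(x_*)$ from every control vector of component $i$. Then $g_t(x)-w_t$ is unchanged. So is $G_s+H_s$, because $\nabla F(x_*)=0$. Hence the iterates of Algorithm 1, and likewise those of (3), are unchanged. In this section we may therefore assume

$$f_i\ge0,\qquad f_i(x_*)=0,\qquad\nabla f_i(x_*)=0.$$

The initial control vectors are now fixed vectors, one per component, with mean square at most $1$.

Let $\mathcal F_0$ contain all randomness other than $\pi$, and let $\mathcal F_j$ be generated by $\mathcal F_0$ and $\pi(1),\dots,\pi(j)$. Call $(W_t)_{t>j}$ *$j$-adapted* if $W_t=W(\pi(t))$ for an $\mathcal F_j$-measurable map $W:\{1,\dots,n\}\to\mathbb R^d$. In that case

$$M(W):=\mathbb E\|W_t\|^2$$

is the same for all $t>j$. Moreover, $\sum_{t>j}W_t$ is $\mathcal F_j$-measurable, because it does not depend on the order of the unread components.

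Suppose each family $z_s$ is $j_s$-adapted. Then $H_s$ and $G_s$ are $\mathcal F_{j_s}$-measurable, $x_t$ is $\mathcal F_t$-measurable, and $y_{s+1}$ is $\mathcal F_{j_s+T_s}$-measurable. In particular, $g(y_s)$ is $j_s$-adapted. By (2) and induction over passes, **the control vectors are adapted in every pass of the single-shuffle method**.

We compare a run with a second run, marked by primes, and write $\Delta Y=Y-Y'$. Two comparisons are needed.

- **Comparison I (accuracy).** All primed points equal $x_*$, and all primed gradients, control vectors and sums are zero. Every position is called *regular*. We put $\chi=0$ and $\widetilde{\mathcal F}_j=\mathcal F_j$.
- **Comparison II (stability).** Draw a position $a$ uniformly and independently. Let $\pi'$ be $\pi$ with the entries at $a$ and $n$ exchanged. The primed run is the whole method, with the same $\mathcal F_0$, applied to $\pi'$. Positions other than $a$ and $n$ are *regular*. We put $\chi=1/m_*$, and let $\widetilde{\mathcal F}_j$ be generated by $\mathcal F_j$, $a$, $\pi(a)$ and $\pi(n)$.

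In both cases, the two runs are adapted to $\widetilde{\mathcal F}_j$. Given $\widetilde{\mathcal F}_j$, the components at regular positions after $j$ are in uniformly random order. In Comparison II, conditionally on $a$, each run has the law of the original run.

Let $j\le n-m_*$, and let $\mathcal R_j$ be the set of regular positions after $j$. For a $j$-adapted family $W$ and an $\mathcal F_j$-measurable point $y$, define

$$e(W)=\mathbb E\big[\|\Delta W\|^2\big]_{\mathcal R_j}+\chi M(W),\qquad q(y)=\mathbb E\big[\Delta g(y)^{\mathrm T}\Delta y\big]_{\mathcal R_j}.$$

By exchangeability, neither quantity changes when $j$ is increased. In Comparison I, $e(W)=M(W)$. In both comparisons, (1) gives

$$e(g(y))\le q(y)+\chi M(g(y)).\tag{6}$$

The basic one-step estimate is as follows. Let $\delta=x-x'$, $v=\nabla f_i(x)-\nabla f_i(x')$ and $\alpha\le1/2$. Expanding the square and using (1), we get, for every vector $\xi$,

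$$\|\delta-\alpha(v+\xi)\|^2\le\|\delta\|^2-\alpha v^{\mathrm T}\delta-2\alpha\xi^{\mathrm T}\delta+2\alpha^2\|\xi\|^2.\tag{7}$$

**Lemma 2.** *Suppose nonnegative numbers satisfy $\rho_t^2\le\rho_{t-1}^2-\alpha q_t+2\alpha\beta_t\rho_{t-1}+\alpha^2\nu_t$ for $1\le t\le T$. Then*

$$\max_t\rho_t^2+\alpha\sum_tq_t\le4\rho_0^2+8\alpha^2\Big(\sum_t\beta_t\Big)^2+4\alpha^2\sum_t\nu_t.$$

*Proof.* Put $\rho=\max_t\rho_t$, $Y=\rho_0^2+\alpha^2\sum\nu_t$ and $b=\alpha\sum\beta_t$. Summing the hypothesis gives

$$\rho_t^2+\alpha\sum_{t'\le t}q_{t'}\le Y+2b\rho\le Y+\rho^2/2+2b^2.$$

Hence both $\rho^2$ and $\alpha\sum q_t$ are at most $2Y+4b^2$. ∎

### 4.2 Expectation Analysis

We begin with a bound on block averages that holds in both comparisons.

**Lemma 3.** *Let $W$ be $j$-adapted, and put $\mu=[\Delta W]_{\mathcal R_j}$. Let $I\subset(j,n]$ be a deterministic interval with $|I|\ge4$, and suppose that $|I|\ge m_*$ if $n\in I$. Then $\mathbb E\|\mu\|^2\le e(W)$ and*

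$$\mathbb E\|[\Delta W]_I-\mu\|^2+\mathbb E\|[\Delta W]_{I\cap\mathcal R_j}-\mu\|^2\le Ce(W)/|I|.$$

*Proof.* The bound on $\mu$ is Jensen's inequality. Given $\widetilde{\mathcal F}_j$, the vectors $\Delta W_t-\mu$, $t\in\mathcal R_j$, are exchangeable and sum to zero. Their pairwise inner products therefore have nonpositive means, and

$$\mathbb E\Big\|\sum_{t\in I\cap\mathcal R_j}(\Delta W_t-\mu)\Big\|^2\le|I|\,e(W).$$

Since $|I\cap\mathcal R_j|\ge|I|/2$, this bounds the second average.

In Comparison II, $I$ may contain up to two other positions. Their expected number is at most $|I|/n+\mathbf 1_{n\in I}\le2\chi|I|$. Also $\mathbb E(\|\Delta W_t\|^2\mid a)\le4M(W)$ for every $t>j$. Thus

$$\mathbb E\Big\|\sum_{t\in I\setminus\mathcal R_j}(\Delta W_t-\mu)\Big\|^2\le32\chi|I|M(W)+8\,\mathbb E\|\mu\|^2\le C|I|\,e(W).$$

The two displays together bound the first average. ∎

The direction in step 2 of Algorithm 1 equals $g_t(x_{t-1})+\xi_t$, where

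$$\xi_t=\frac{Z_s}n+[w]_{(j_s,n]}-w_t,\qquad Z_s=G_s-j_s[g(y_s)]_{(j_s,n]}.\tag{8}$$

The term $Z_s/n$ is the bias inherited from earlier stages. Write $e_s=e(g(y_s))$.

**Lemma 4.** *Let $s<\bar s$, and suppose that $e_{s'}\le B\lambda_{s'}$ for all $s'\le s$. Then*

$$\mathbb E\|\Delta Z_s\|^2/n^2\le C\varepsilon^{-2}B\lambda_s/T_s.$$

*Proof.* We have $Z_0=j_0\big([g(y_0)]_{(0,j_0]}-[g(y_0)]_{(j_0,n]}\big)$. For each stage, step 4 gives

$$\begin{aligned}Z_{s+1}-Z_s={}&2T_s\big([g(y_s)]_{I_s\cup J_s}-[g(y_s)]_{J_s}\big)+j_s\big([g(y_s)]_{(j_s,n]}-[g(y_s)]_{J_s}\big)\\&+j_{s+1}\big([g(y_{s+1})]_{J_s}-[g(y_{s+1})]_{(j_{s+1},n]}\big).\end{aligned}$$

Each bracket is a difference of two averages of one adapted family. Both intervals have length at least $T_s$ and satisfy the conditions of Lemma 3. Each coefficient is at most $3j_s/2$. Since $\lambda_s$ decreases, the triangle inequality in $L^2$ yields

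$$(\mathbb E\|\Delta Z_s\|^2)^{1/2}\le C\sqrt B\sum_{s'\le s}j_{s'}\sqrt{\lambda_{s'}/T_{s'}}.$$

Now apply (5). ∎

### 4.3 Variance Analysis

We next combine the bias with the noise within one stage. Put $\delta_0=1$ in Comparison I and $\delta_0=0$ in Comparison II, so that $\|\Delta x_{j_s}\|^2\le\delta_0$.

**Lemma 5.** *For $s<\bar s$,*

$$q(y_{s+1})+\lambda_s\mathbb E\|\Delta y_{s+1}\|^2\le C\lambda_s\delta_0+\frac C{\lambda_s}\left(\frac{\mathbb E\|\Delta Z_s\|^2}{n^2}+\frac{e_s+(m_s/n)^2e(z_s)+\chi M(g(y_{s+1}))}{T_s}\right).$$

*Proof.* Put $\beta^2=\mathbb E\|\Delta Z_s\|^2/n^2+e(w)/T_s$, and note that $e(w)\le2e_s+2(m_s/n)^2e(z_s)$. Fix $t\in I_s$.

On the event that $t$ is regular, both runs use the same component, so (7) applies with $\xi=\Delta\xi_t$. On this event, (8) gives

$$\mathbb E(\Delta\xi_t\mid\widetilde{\mathcal F}_{t-1})=\Delta Z_s/n+[\Delta w]_{(j_s,n]}-[\Delta w]_{\mathcal R_{t-1}}.$$

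By Lemma 3, applied to $(j_s,n]$ and $[t,n]$, the right side has mean square at most $C\beta^2$. The same lemma gives $\mathbb E(\mathbf 1_{t\text{ regular}}\|\Delta\xi_t\|^2)\le CT_s\beta^2$.

The only other possibility is $a=t$ in Comparison II, which has probability $1/n\le\chi$. Then $\pi$ and $\pi'$ agree before position $t$. By adaptedness, $\Delta x_{t-1}=\Delta G_s=\Delta H_s=0$, so

$$\Delta x_t=-\alpha_s\,\Delta\big(g_t(x_{t-1})-w_t\big).$$

This event contributes at most $8\alpha_s^2\chi\big(M(g(x_{t-1}))+M(w)\big)$ to $\mathbb E\|\Delta x_t\|^2$. It contributes nothing to $q(x_{t-1})$.

Since $\chi M(w)\le e(w)$, the numbers $\rho_t^2=\mathbb E\|\Delta x_t\|^2$ satisfy

$$\rho_t^2\le\rho_{t-1}^2-\alpha_sq(x_{t-1})+C\alpha_s\beta\rho_{t-1}+C\alpha_s^2\big(T_s\beta^2+\chi M(g(x_{t-1}))\big).$$

Apply Lemma 2 and multiply by $\lambda_s=1/(\alpha_sT_s)$. The index $t_s$ is independent of $\pi$, of $a$ and of the iterates of this stage. So the averages over $t\in I_s$ of $q(x_{t-1})$, $\rho_{t-1}^2$ and $M(g(x_{t-1}))$ are the corresponding quantities for $y_{s+1}$. ∎

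### 4.4 Average Behavior of Iterations

The next theorem says that one pass improves the exponent $1-2\varepsilon$ to $1-\varepsilon$, for accuracy and stability at once.

**Theorem 6.** *There is a choice $K=K(P)$ with the following property. Suppose that, for every $s<\bar s$, the family $z_s$ is $j_s$-adapted and*

$$e(z_s)\le AV_s^{1-2\varepsilon}\ \text{ in Comparison I},\qquad e(z_s)\le AV_s^{1-2\varepsilon}/m_*\ \text{ in Comparison II}.\tag{9}$$

*Then there is $A'=A'(A,P)$ such that, for all $s\le\bar s$,*

$$e_s\le A'V_s^{1-\varepsilon}\ \text{ in Comparison I},\qquad e_s\le A'V_s^{1-\varepsilon}/m_*\ \text{ in Comparison II},\tag{10}$$

$$\mathbb EF(y_s)-F_*\le A'\big(V_s^{1-\varepsilon}+1/m_*\big).\tag{11}$$

*Proof.* In either comparison, suppose that $e_{s'}\le B\lambda_{s'}$ for $s'\le s$. By Lemma 4 and (4), the terms of Lemma 5 containing $\Delta Z_s$ and $e_s$ add up to at most

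$$C\varepsilon^{-2}B/T_s\le C\varepsilon^{-2}K^{-\varepsilon}B\lambda_{s+1}.$$

Choose $K$, depending only on $P$, so that this is at most $B\lambda_{s+1}/2$. Since $m_s/n=j_sV_s$, (4) also gives

$$(m_s/n)^2\,V_s^{1-2\varepsilon}/T_s\le8\lambda_s^2.$$

In Comparison I, Lemma 5 now yields

$$e_{s+1}\le q(y_{s+1})\le\big(B/2+C(1+A)\big)\lambda_{s+1}.$$

Initially $q(y_0)\le1\le2K\lambda_0$. Induction with $B=B_1:=\max\{2K,\,2C(1+A)\}$ gives

$$M(g(y_s))\le\mathbb E\,g_n(y_s)^{\mathrm T}(y_s-x_*)\le B_1\lambda_s.\tag{12}$$

In Comparison II, Lemma 5, (6) and (12) yield

$$e_{s+1}+\lambda_s\mathbb E\|\Delta y_{s+1}\|^2\le\big(B/2+C\chi(A+B_1)\big)\lambda_{s+1}.$$

Initially $\Delta y_0=0$ and $e_0\le\chi B_1\lambda_0$. Induction with $B=\chi B_2$, where $B_2=2C(A+B_1)$, gives

$$e_s\le B_2\lambda_s/m_*,\qquad\mathbb E\|y_s-y_s'\|^2\le B_2/m_*.\tag{13}$$

This proves (10).

For (11), note that $(\pi',a)$ has the same law as $(\pi,a)$, and that $\pi'(a)=\pi(n)$. Hence

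$$\mathbb EF(y_s)=\mathbb Ef_{\pi(a)}(y_s)=\mathbb Ef_{\pi(n)}(y_s').$$

A nonnegative function $f$ with a $1$-Lipschitz gradient satisfies $\|\nabla f\|^2\le2f$, and therefore $f(y')\le2f(y)+\|y-y'\|^2$. By convexity, $f_{\pi(n)}(y_s)\le g_n(y_s)^{\mathrm T}(y_s-x_*)$. Now (12) and (13) give $\mathbb EF(y_s)\le2B_1\lambda_s+B_2/m_*$. ∎

### 4.5 Convergence

In the last pass of either method, $\varepsilon=2/(P+1)$ and $V_{\bar s}\asymp n^{-1-1/P}$. Consequently

$$V_{\bar s}^{1-\varepsilon}\asymp1/m_*\asymp n^{-1+1/P}.\tag{14}$$

**Theorem 7.** *Let Assumptions 1 and 2 hold, and let $0\le m\le0.99n$. After $pn-m$ visits, the output $\hat x$ of the single-shuffle method satisfies*

$$\mathbb EF(\hat x)-F_*\le C_p\Big((m/n^2)^{1-2^{-p}}+n^{-1+1/(2^{p+1}-1)}\Big).$$

*Proof.* In the first pass $\varepsilon=1/2$, and (9) holds with $A=1$. By (2), conclusion (10) for pass $r-1$ is hypothesis (9) for pass $r$. So (11) holds in pass $p$ with $\varepsilon=2^{-p}$.

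Let $\hat x=y_s$. If $s=\bar s$, use (14). Otherwise $j_{s+1}>n-m$, so $V_s\le3V_{s+1}\le300m/n^2$. ∎

**Theorem 8.** *Let Assumptions 1 and 2 hold. After $p$ passes, the output of the reshuffling method satisfies*

$$\mathbb EF(\hat x)-F_*\le C_p\,n^{-1+1/(3\cdot2^{p-1})}.$$

*Proof.* Let $\theta_r$ be the expected mean square of the centered table after pass $r$, so that $\theta_0\le1$. In (3), the perturbation $\xi_t=\bar z-z(\pi(t))$ has mean square at most $\theta_{r-1}$. Its conditional mean is the error of an average of $n-t+1$ table entries sampled without replacement. That error has mean square at most $\theta_{r-1}/(n-t+1)$.

Apply (7) with $x'=x_*$, then Lemma 2 and (1). This gives

$$\theta_r=\frac1n\sum_t\mathbb E\|g_t(x_{t-1})\|^2\le\frac{C(1+\alpha^2n\theta_{r-1})}{\alpha n}.$$

By induction, $\theta_r=\mathcal O_p(n^{-1+2^{-r}})$. In particular,

$$\theta_{p-1}=\mathcal O_p(n^{-1+3/P})=\mathcal O_p(V_{\bar s}^{1-2\varepsilon}).$$

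In the last pass the table is $\mathcal F_0$-measurable. So $e(z_s)=\theta_{p-1}$ in Comparison I, and $e(z_s)=\theta_{p-1}/m_*$ in Comparison II. Since $V_s\ge V_{\bar s}$, hypothesis (9) holds. Now use (11) and (14). ∎

## 5 Lower Bounds

### 5.1 Hard Objectives

Put $R_0=4\sqrt{p+1}$ and $R=3R_0$. Given integers $1\le s_1,\dots,s_p<n$, define

$$\tau_r=\frac{\sqrt{s_r}}{4Rn},\qquad b_0=1,\qquad b_r=\sqrt{\tau_rb_{r-1}}.$$

Write $\mathbb R^{pn+1}$ as an orthogonal sum $E_1\oplus\dots\oplus E_p\oplus\mathbb Ru_{p+1}$. Here $u_{p+1}$ is a unit vector, and $E_r$ has an orthonormal basis $e^r_1,\dots,e^r_n$. Put

$$u_r=n^{-1/2}\sum_ie_i^r,\qquad v_i^r=e_i^r-n^{-1/2}u_r+\tau_ru_r.$$

Then $\|v_i^r\|^2\le2$, $u_r^{\mathrm T}v_i^r=\tau_r$ and $\frac1n\sum_iv_i^r=\tau_ru_r$. The next lemma shows that almost all the $v_i^r$ are needed to find $u_r$.

**Lemma 9.** *If $v$ lies in the span of at most $n-s_r$ of the vectors $v_i^r$, then $|u_r^{\mathrm T}v|\le\|v\|/(4R)$.*

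*Proof.* Write $v=\sum_ic_iv_i^r$, where at least $s_r$ coefficients vanish, and let $\bar c=\frac1n\sum_ic_i$. Then $u_r^{\mathrm T}v=n\tau_r\bar c$, while $\|v\|^2\ge\sum_i(c_i-\bar c)^2\ge s_r\bar c^2$. ∎

Let $Q\subset\{1,\dots,n\}$, and suppose that

$$\tau_{r+1}\le b_r/2\quad(1\le r<p),\qquad nb_p^2\le|Q|.\tag{15}$$

In particular, $1\ge b_1\ge\dots\ge b_p$. With $h(t)=\frac12\max(t,0)^2$, define

$$\begin{aligned}\varphi_i(x)={}&-x^{\mathrm T}v_i^1+\sum_{r=1}^{p-1}h\big(b_r(x^{\mathrm T}u_r-1)-x^{\mathrm T}v_i^{r+1}\big)\\&+\mathbf 1_{i\in Q}\,\frac{nb_p^2}{|Q|}\Big(h\big(x^{\mathrm T}(u_p-u_{p+1})-1\big)+h\big(x^{\mathrm T}u_{p+1}-1\big)\Big).\end{aligned}\tag{16}$$

We embed all these vectors in $\mathbb R^d$ by a linear isometry $U$, and regard $\varphi_i$ as a function on $\mathbb R^d$.

To make distant queries useless, let $\psi(t)$ equal $0$ for $t\le-1$, $(t+1)^2/4$ for $|t|\le1$, and $t$ for $t\ge1$. Put

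$$\omega(x)=3p\|x\|^2-5pR_0^2-3,\qquad f_i=\varphi_i+\psi(\omega-\varphi_i).\tag{17}$$

**Lemma 10.** *For a suitable $C_p$, the functions $x\mapsto f_i(R_0x)/C_p$ satisfy Assumptions 1 and 2 with $L=D=1$. Moreover, $f_i=\omega$ on $\{\|x\|\ge R\}$, and*

$$F(x)-F_*\ge b_p^2/2\qquad\text{whenever }\ x^{\mathrm T}u_{p+1}\le1\ \text{ or }\ \|x\|>R.$$

*Proof.* Each $\varphi_i$ is convex with a $3p$-Lipschitz gradient, and $\varphi_i(0)=0$, $\|\nabla\varphi_i(0)\|\le\sqrt2$. Hence $|\varphi_i(x)|\le1+2p\|x\|^2$. It follows that $f_i=\varphi_i$ near the ball of radius $R_0$, and that $f_i=\omega$ for $\|x\|\ge R$.

The map $(s,t)\mapsto s+\psi(t-s)$ is convex and nondecreasing in both arguments, so $f_i$ is convex. Its gradient is $(1-\psi')\nabla\varphi_i+\psi'\nabla\omega$, with $\psi'$ evaluated at $\omega-\varphi_i$. On the ball of radius $R$, all these factors are bounded and Lipschitz with constants depending only on $p$. Outside that ball the gradient is $\nabla\omega$. So $\nabla f_i$ is $C_p$-Lipschitz.

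Put $x_*=\sum_rt_ru_r$, where

$$t_{p+1}=2,\qquad t_p=4,\qquad t_r=2+\tau_{r+1}t_{r+1}/b_r\quad(r<p).$$

By (15), all $t_r$ lie in $[2,4]$, so $\|x_*\|\le R_0$. At $x_*$, the $r$th hinge in the first line of (16) has argument $b_r$, and the last two hinges have argument $1$. Therefore

$$\nabla F(x_*)=\sum_{r=1}^p(b_r^2-\tau_rb_{r-1})u_r=0.$$

Also $\|\nabla f_i(x_*)\|\le\sqrt2+3pR_0$. This proves the first assertion.

Since $f_i\ge\varphi_i$, the gap $F(x)-F_*$ is at least the Bregman divergence of $\frac1n\sum_i\varphi_i$ from $x_*$ to $x$. All summands are convex, so this is at least the divergence of the single term $b_p^2h(x^{\mathrm T}u_{p+1}-1)$. If $x^{\mathrm T}u_{p+1}\le1$, the latter equals $b_p^2(3/2-x^{\mathrm T}u_{p+1})\ge b_p^2/2$. If $\|x\|>R$, then $F(x)=\omega(x)\ge1$, while $F_*\le F(0)=0$. ∎

### 5.2 Information Analysis

We assign a *level* to each visit in any sequence of visits. The level starts at $1$. It rises from $\ell\le p$ to $\ell+1$ after the visit at which $n-s_\ell$ distinct indices have been visited at level $\ell$.

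**Lemma 11.** *Suppose that $\tau_{r+1}\le b_r/2$ for $1\le r<p$. Let $1\le k_0\le n/4$ be an integer with $8k_0b_p^2\le1$. Suppose the sampling rule and the budget ensure that, whatever the oracle answers, at most $k_0$ visits have level $p+1$ with probability at least $7/8$.*

*Then, for every method using at most $N$ evaluations and every $d\ge C_p(N+1)n/b_p^2$, some objective (17) has $\mathbb EF(\hat x)-F_*\ge b_p^2/4$.*

*Proof.* Choose $U$ uniformly among isometries. Independently, choose $Q$ uniformly among sets of size $\lfloor n/(4k_0)\rfloor$. Then (15) holds.

We run the method against a simulated oracle. At level $\ell$, this oracle answers according to (17) after deleting from (16) the second line and all hinges with $r\ge\ell$. The simulated run is independent of $Q$. Its answers depend on $U$ only through the restriction of $U$ to

$$\mathcal S=E_1\oplus\dots\oplus E_{\ell-1}\oplus\operatorname{span}\{v_i^\ell:\ i\text{ has been visited at level }\ell\}.$$

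The current visit is included, and the last summand is absent when $\ell=p+1$.

Each enlargement of $\mathcal S$ is determined by the randomness of the method and of the sampling rule, together with the previous restriction of $U$. Condition on that randomness and on the current restriction. By induction and rotation invariance, $U|_{\mathcal S^\perp}$ is then a uniformly random isometry into $(U\mathcal S)^\perp$. So every query $x$ with $\|x\|\le R$ satisfies, conditionally,

$$\mathbb E\|\Pi_{\mathcal S^\perp}U^{\mathrm T}x\|^2\le R^2(pn+1)/d,$$

where $\Pi$ denotes orthogonal projection. Count the output as one more query. By Markov's inequality and a union bound, with probability at least $7/8$ all queries with $\|x\|\le R$ satisfy

$$\|\Pi_{\mathcal S^\perp}U^{\mathrm T}x\|\le b_p/4.\tag{18}$$

Consider such a query at a level $\ell\le p$. By Lemma 9 and (18),

$$x^{\mathrm T}u_r\le\tfrac12\ \ (\ell\le r\le p),\qquad|x^{\mathrm T}v_i^{r+1}|\le\tfrac{\sqrt2}4b_p<\tfrac12b_r\ \ (\ell\le r<p),\qquad|x^{\mathrm T}u_{p+1}|\le\tfrac14.$$

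Every deleted hinge therefore has a negative argument, and the simulated answer is the true one. For $\|x\|>R$, both oracles answer according to $\omega$.

At level $p+1$, the answers agree unless the visited index lies in $Q$. By independence, the first $k_0$ visits of that level meet $Q$ with probability at most $k_0|Q|/n\le1/4$.

Thus, with probability at least $1/2$, the true and simulated runs coincide and (18) holds. The output then has $\|\hat x\|>R$ or $\hat x^{\mathrm T}u_{p+1}\le1/4$. By Lemma 10, the gap averaged over $(U,Q)$ is at least $b_p^2/4$. Some fixed pair $(U,Q)$ attains this bound. ∎

### 5.3 Optimality

We can now state the full result.

**Theorem 12.** *Fix $p\ge1$ and let $n$ be sufficiently large. Under Assumptions 1–3, the optimal worst-case value of $\mathbb EF(\hat x)-F_*$ is as follows, up to factors depending only on $p$.*

*(a) With $pn-m$ visits, where $0\le m\le0.99n$, under either a single shuffle or free sampling, it is*

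$$LD^2\Big((m/n^2)^{1-2^{-p}}+n^{-1+1/(2^{p+1}-1)}\Big).$$

*(b) With $p$ passes under reshuffling, it is*

$$LD^2\,n^{-1+1/(3\cdot2^{p-1})}.$$

*The upper bounds hold in every dimension. The lower bounds hold for all randomized methods with unlimited storage and at most $N$ evaluations, in every dimension $d\ge C_p(N+1)n^2$.*

*Proof.* The upper bounds are Theorems 7 and 8. For the lower bounds we apply Lemma 11 and rescale as in Lemma 10. In each application $b_p^2\ge c_p/n$, which gives the stated dimension.

(a) It suffices to treat free sampling. Let $P=2^{p+1}-1$, and take all $s_r$ equal to $s$. Then all $\tau_r$ equal some $\tau\le n^{-1/2}$, and $b_r=\tau^{1-2^{-r}}$. So $\tau\le b_r/2$ for large $n$, and

$$b_p^2\asymp(s/n^2)^{1-2^{-p}}.$$

Completing a level takes at least $n-s$ visits. Hence at most $\max(ps-m,0)$ visits have level $p+1$.

First take $s=\lfloor cn^{1-1/P}\rfloor$ and $k_0=ps$. Then $b_p^2\asymp c^{1-2^{-p}}n^{-1+1/P}$, so $8k_0b_p^2\le1$ if $c=c(p)$ is small. Lemma 11 gives the second term of the rate.

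The first term matters only when $m\ge n^{1-1/P}$. In that case take $s=\lfloor m/p\rfloor$. No visit has level $p+1$, so Lemma 11 with $k_0=1$ gives the first term.

(b) Let $P=3\cdot2^{p-1}$. Take $s_r=\lfloor n/8\rfloor$ for $r<p$, and put $s_p=\lfloor cn^{1-1/P}\rfloor$ and $k_0=4s_p$. For $r<p$ we have $b_r\asymp n^{-1/2+2^{-r-1}}$, so $\tau_{r+1}\le b_r/2$. Moreover,

$$b_p^2=\tau_pb_{p-1}\asymp\sqrt c\;n^{-1+1/P}.$$

Thus $8k_0b_p^2\le1$ if $c=c(p)$ is small.

We claim that, with probability $1-o(1)$, for every $r\le p$ the level is at most $r$ after $n-4s_r$ visits of pass $r$. For $r=1$ this always holds.

Suppose it holds for $r-1$. Then the first $\lceil n/2\rceil$ indices of pass $r-1$ are not visited at level $r$ before pass $r$. The number of these indices in the last $4s_r$ positions of pass $r$ is hypergeometric, with mean at least $2s_r$ and variance at most $s_r$. By Chebyshev's inequality, it exceeds $s_r$ except with probability $1/s_r$. When it does, level $r$ is not complete after $n-4s_r$ visits of pass $r$. A union bound over $r$ proves the claim.

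Taking $r=p$ shows that at most $k_0$ visits have level $p+1$, with probability $1-o(1)$. Lemma 11 completes the proof. ∎

## 6 Conclusions

On smooth convex training objectives, gradient averaging improves on the SG exponent $1/2$ while storing only logarithmically many vectors. With one shuffle, it attains after $p$ passes the exponent $1-1/(2^{p+1}-1)$, and neither more storage nor adaptive sampling can improve this. Under reshuffling the best exponent is $1-1/(3\cdot2^{p-1})$, which is strictly smaller for every $p\ge2$.

These statements count data accesses rather than gradient evaluations, and their constants depend on $p$. We do not know whether a bounded number of stored vectors and of evaluations per visit suffices for the single-shuffle rate when $p\ge2$.
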